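# Maximising Conflicts in Multiscale Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

The Multiscale Clustering Filtration (MCF) turns a sequence of partitions into a filtration whose $k$-th Betti number counts the unresolved $k$-conflicts between cluster assignments. We ask how large this count can be for $M$ partitions with at most $q$ clusters each, and which sequences are the most conflicted. We first prove a bound that is attained exactly when the cluster labels form a maximum distance separable code. We then show that, for long sequences, the maximum is $(\gamma_k(q)+o(1))\,q^k\binom Mk$, and we determine the order of $\gamma_k(q)$ for all parameters. It is $q/k+\sqrt q$ for every $q\ge3$, whereas $\gamma_k(2)=2^{-k}\binom{k}{\lfloor k/2\rfloor}$. In dimensions 1 and 2, which are the ones used in applications, we find the exact constants: the maxima are asymptotic to $\binom q2M$ and $\frac{q^3-q}{3}\binom M2$. They are reached by a single fixed partition in which each element is misassigned at most once or twice, respectively.

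## 1. Introduction

Clustering a dataset at several resolutions usually gives partitions that do not fit into a dendrogram. Schindler and Barahona (2023) proposed to measure this failure with the *Multiscale Clustering Filtration* (MCF). They interpret its homology classes as *conflicts* between cluster assignments, and they show that counts of conflicts are useful features for single-cell and social interaction data.

The lower end of this scale is understood, since a hierarchy has no conflicts. The upper end is known in dimension 0, but the measures in dimensions $k\ge1$ have been left unnormalised. It is therefore natural to ask what the opposite of a hierarchy is: *how many conflicts can a multiscale clustering have, and what does it look like when it has that many?* Here we show that the answer depends on whether there are more scales or more clusters.

### 1.1 Problem Definition

Let $\theta$ be a sequence of partitions of a finite set $X$ with change points $t_1<\dots<t_M$, where partitions may repeat. Its MCF consists of the complexes
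$$K^t=\bigcup_{t_1\le s\le t}\ \bigcup_{C\in\theta(s)}\Delta C,$$
where $\Delta C$ is the full simplex on the cluster $C$. For $k\ge1$, the *persistent $k$-conflict* is the Betti number $c_k(t)=\beta_k(K^t)$ over a fixed, arbitrary field.

**Definition 1 (Maximal $k$-conflict).** We write $c_k^*(q,M)$ for the maximum of $c_k(t_M)$ over all finite sets $X$ and all sequences of $M$ partitions of $X$ with at most $q$ clusters each.

Truncating $\theta$ gives $c_k(t_m)\le c_k^*(q,m)$, so this quantity controls the whole Betti curve. Throughout, we assume $k\ge1$, $q\ge2$ and $M\ge k+1$. We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$.

### 1.2 Contributions and Outline

In Section 2 we read $\theta$ as a code. We bound $c_k(t_M)$ for arbitrary numbers of clusters and characterise equality (Theorem 4). We then reduce the problem for long sequences to counting components of links.

Section 3 contains our main result (Theorem 9). It gives the growth rate of $c_k^*(q,M)$ up to an absolute constant for all $q$ and $k$, and exactly when $k\le2$ or $q=2$. It also shows that the maximum loses a factor of $k+1$ between the regimes $M\le q$ and $M\gg q$ (Corollary 17).

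Section 4 discusses the consequences for interpreting the MCF. The longer proofs are in Appendix A.

### 1.3 Related Work

Schindler and Barahona (2023) show that $k$-conflicts require intersecting non-nested clusters. Their two-parameter extension (Schindler and Barahona, 2025) has a sharp upper bound in dimension 0 and again uses an unnormalised measure in dimension 1.

Our problem amounts to maximising a fixed Betti number over pure balanced complexes of growing dimension. The general bound in terms of the number of vertices (see Björner and Kalai, 1988) gives $\binom{qM-1}{k+1}$, which is too large by a factor of order $M$. Other extremal results concern the total Betti number of complexes with large facets (Adamaszek, 2011), and the graded Betti numbers or top homology of balanced complexes (Juhnke-Kubitzke and Venturello, 2018; Chong and Nevo, 2019).

The closest work in method is by Abu-Fraiha and Meshulam (2017), who bound Betti numbers through the homology of links. Their bound on $\beta_k$ assumes a complete $k$-skeleton on $n$ vertices and has an additive term of order $n^{k+1}$, which exceeds the quantity we study.

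The complex of a code also appears in the study of neural codes (Itskov et al., 2018) and multiclass learning (Brukhim et al., 2022). We are not aware of earlier work on the extremal problem in Definition 1.

## 2. Multiscale Clusterings as Codes

### 2.1 The Label Code

**Definition 2 (Label code).** Suppose that $|\theta(t_m)|\le q_m$, and give the clusters of $\theta(t_m)$ distinct labels in $[q_m]$. Each element of $X$ then has a *word* of $M$ labels. The set $W\subseteq\prod_m[q_m]$ of these words is the *label code* of $\theta$.

A *vertex* is a pair $(m,a)$ of a *position* $m$ and a label $a\in[q_m]$. A *partial word* is a set of vertices at distinct positions, and we view words as partial words of size $M$. Let $\Sigma(W)$ be the complex whose faces are the subsets of words in $W$.

This complex is the nerve of the clusters of $\theta$, and it has the same homology as $K^{t_M}$ (Schindler and Barahona, 2023, Section 3.1). Every non-empty code is a label code: take $X=W$ and partition by each coordinate in turn. Hence
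$$c_k^*(q,M)=\max_{W\subseteq[q]^M}\beta_k(\Sigma(W)).$$

**Example 3 (Running example).** The three ways of splitting four elements into two pairs have label code $\{111,122,212,221\}$. Here $K^{t_3}$ is the complete graph on four vertices, so $c_1(t_3)=3$.

### 2.2 A Bound for Sequences of Any Length

**Theorem 4.** Suppose that $|\theta(t_m)|\le q_m$, where all $q_m\ge2$. Let $e_j$ be the $j$-th elementary symmetric polynomial in $q_1,\dots,q_{M-1}$. Then
$$c_k(t_M)\le(q_M-1)\sum_{j=0}^k(-1)^{k-j}e_j.\tag{1}$$
Equality holds if and only if:

1. every partial word of size $k+1$ that uses position $M$ is a face of $\Sigma(W)$; and
2. any two words of $W$ that agree at $k+1$ positions agree at position $M$.

*Proof.* See Appendix A.1. ∎

A code $W\subseteq[q]^M$ is *maximum distance separable* (MDS) of dimension $k+1$ if each partial word of size $k+1$ lies in exactly one of its words. We use two classical facts (MacWilliams and Sloane, 1977, Chapter 11). Such codes exist whenever $q$ is a prime power and $k+1\le M\le q+1$. Moreover, one of dimension 2 and length $q+1$ exists if and only if there is a projective plane of order $q$.

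**Corollary 5.**

1. If all $q_m=q$, then equality holds in (1) if and only if $W$ is an MDS code of dimension $k+1$.
2. We have $c_1^*(q,q+1)=(q-1)(q^2-1)$ if and only if there is a projective plane of order $q$.
3. If $q_1\ge\dots\ge q_M\ge M-1$ and $q_M$ is a prime power, then (1) is attained.

*Proof.* 1) The complex $K^{t_M}$ does not depend on the order of the partitions. So equality implies both conditions of Theorem 4 with any position in the role of $M$. Together these say that $W$ is MDS, and the converse is immediate.

2) This is the case $k=1$, $M=q+1$ of the first part.

3) Choose surjections $[q_m]\to[q_M]$ and let $W$ be the full preimage of an MDS code. The last surjection is a bijection, so both conditions hold. ∎

The code in Example 3 is MDS, and so $c_1^*(2,3)=3$.

### 2.3 From Conflicts to Disconnected Links

From now on $W\subseteq[q]^M$. For a face $\sigma$ of size $k$, let $\kappa(\sigma)$ be the number of connected components of its link in $\Sigma(W)$. Put $\kappa(\sigma)=0$ for partial words that are not faces.

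The link is generated by the sets $x\setminus\sigma$ with $\sigma\subset x\in W$. Thus *each component has a vertex at every position not used by $\sigma$*. In particular, $\kappa(\sigma)\le q$.

**Definition 6 (Average splitting).** For a uniformly random partial word $\sigma$ of size $k$, put
$$g_k(W)=\mathbb E\,(\kappa(\sigma)-1)_+,\qquad g_k(q,M)=\max_{W\subseteq[q]^M}g_k(W).$$

**Lemma 7.** We have $g_k(q,M+1)\le g_k(q,M)$ and $g_{k+1}(q,M+1)\le g_k(q,M)$.

*Proof.* Deleting a position not used by $\sigma$ cannot merge or remove components of its link, provided another such position remains. Averaging over the deleted position gives the first inequality. For the second, condition on one vertex of $\sigma$. If it is a face, its link is the complex of a code of length $M$. ∎

Hence the limit
$$\gamma_k(q):=\lim_{M\to\infty}g_k(q,M)$$
exists, is non-increasing in $k$, and does not involve the field. It also governs the Betti numbers.

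**Proposition 8.** For every $W\subseteq[q]^M$ and $1\le m\le M-k$,
$$g_k(W)-\frac{k}{M-k}\ \le\ \frac{\beta_k(\Sigma(W))}{q^k\binom{M-1}{k}}\ \le\ g_k(q,m+k)+\frac{qkm}{M-1}.\tag{2}$$
Consequently, $c_k^*(q,M)=(\gamma_k(q)+o(1))\,q^k\binom Mk$ as $M\to\infty$.

*Proof.* See Appendix A.2 for (2). For the last statement, let $m\to\infty$ with $m=o(M)$. ∎

## 3. The Maximal Conflict of Long Sequences

### 3.1 Main Result

Let $k+1$ voters choose independently and uniformly among $q$ candidates, and let $L$ be the largest number of votes for one candidate. Define
$$P_k(q)=\frac{q}{k+1}\,\mathbb E L-1.$$

**Theorem 9.**

1. There is an absolute constant $c>0$ such that, for all $q\ge3$ and $k\ge1$,
$$c\left(\frac qk+\sqrt q\right)\le\gamma_k(q)\le\frac q{k+1}+\sqrt q.$$
2. If $k\le2$ or $q=2$, then $\gamma_k(q)=P_k(q)$. Explicitly,
$$\gamma_1(q)=\frac{q-1}2,\qquad\gamma_2(q)=\frac{q^2-1}{3q},\qquad\gamma_k(2)=2^{-k}\binom{k}{\lfloor k/2\rfloor}.$$
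3. Let $q\to\infty$. If $k$ is fixed, then $\gamma_k(q)=\frac q{k+1}+\frac k2-1+O_k(1/q)$. If $k/\sqrt q\to\infty$, then $\gamma_k(q)=(1+o(1))\sqrt q$.

We deduce the theorem in Section 3.4 from three constructions and two upper bounds.

### 3.2 Sequences with Many Conflicts

The first construction uses plurality voting.

**Proposition 10.** For all $M\ge k+1$, we have $g_k(q,M)\ge P_k(q)$.

*Proof.* The *winner* of a list of labels is its most frequent label, with ties resolved in favour of the smallest. Call $j$ *viable* for a partial word $\sigma$ of size $k$ if $j$ wins after one more copy of $j$ is added to the labels of $\sigma$. For viable $j$, let $x(\sigma,j)$ be the word that extends $\sigma$ by the label $j$ at all other positions. Let $W$ consist of all these words.

Any $k+1$ entries of $x(\sigma,j)$ contain each label $i\ne j$ at most as often as $\sigma$ does. They therefore contain $j$ more often than $\sigma$ does, and their winner is $j$. So words with different values of $j$ never share $k+1$ vertices. It follows that $\kappa(\sigma)$ is at least the number of viable labels.

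The expected number of viable labels is $q$ times the probability that the last of $k+1$ random voters votes for the winner. By symmetry, this probability is $\mathbb EL/(k+1)$. ∎

**Example 11.** For $q=2$ and $k=1$, this code consists of the two constant words and the $M$ words with a single 2. The clusters labelled 1 form a cone, and the clusters labelled 2 attach one further element to it by $M$ edges. Thus $c_1(t_M)=M-1$. This is less than Example 3 achieves for $M=3$, but by Theorem 9 it is asymptotically optimal.

By the law of large numbers, $P_k(q)\to0$ as $k\to\infty$. The next construction shows that plurality is therefore not optimal for $q\ge3$ and large $k$. It is a two-level random code, in the manner of superposition coding (Cover, 1972).

**Proposition 12.** For all $q\ge3$ and $k\ge1$, we have $\gamma_k(q)\ge1/45$.

*Proof.* By Lemma 7 we may assume that 5 divides $k$. Put
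$$a=2k/5,\qquad d=3k/5,\qquad p_i=\binom ki(q-1)^{k-i}q^{-k}.$$
Choose a Poisson number, with mean $1/(6p_a)$, of independent uniform words in $[q]^M$, called *parents*. For each parent choose $(q-1)^d$ independent *children*, uniformly among the words that differ from it everywhere. Let $W$ consist of all words obtained

- from a parent, by changing at most $d$ entries arbitrarily; or
- from a child, by changing at most $a$ entries to those of its parent.

Fix a partial word $\sigma$ of size $k$. Call a parent *relevant* if a word obtained from it or from one of its children contains $\sigma$. A parent agrees with $\sigma$ at exactly $i$ positions with probability $p_i$. If $i<a$, it can be relevant only when some child agrees with $\sigma$ at the other $k-i$ positions. So the probability of being relevant is at most
$$\sum_{i\ge a}p_i+\sum_{i<a}p_i(q-1)^{i-a}\le4p_a+2p_a.$$
Here we used $p_{i+1}/p_i\le3/4$ for $i\ge a$, and $\binom k{i-1}/\binom ki\le2/3$ for $i\le a$.

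Call a parent *perfect* if $i=a$ and exactly one child agrees with $\sigma$ at the other $d$ positions. This has probability at least $p_a/e$. By Poisson thinning, with probability at least $1/(6e^2)>1/45$ there is one perfect parent and no other relevant parent.

In that event exactly two words contain $\sigma$, because both kinds of word must use all their changes on the positions of $\sigma$. Elsewhere they equal the parent and its child, so $\kappa(\sigma)=2$. Hence $\mathbb E\,g_k(W)\ge1/45$ for every $M$. ∎

The third construction combines interpolation over a finite field with the classical modular-sum strategy for hat guessing (see Butler et al., 2008).

**Proposition 13.** As $q\to\infty$, we have $\inf_k\gamma_k(q)\ge(1-o(1))\sqrt q$.

*Proof.* See Appendix A.3. ∎

### 3.3 Upper Bounds

**Proposition 14.** Put $\varepsilon=\frac{M^2}{(M-k)^2}\left(\frac1q+2\sqrt{q/M}\right)$. Then:

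1. $g_k(q,M)\le\frac q{k+1}+q\sqrt\varepsilon$;
2. $\gamma_k(q)\le\frac q{k+1}+\frac k2-1$ if $q\ge k+1$;
3. $\gamma_2(q)\le\frac{q^2-1}{3q}$ if $q\ge3$.

*Proof.* The idea is to charge each component of a link to its first word in a linear order, and then to bound a second moment. See Appendix A.4. ∎

For bipartitions we obtain a Sperner-type bound. Its proof adapts the random ordering argument of Lubell (1966).

**Proposition 15.** For all $k\ge1$, we have $\gamma_k(2)\le2^{-k}\binom k{\lfloor k/2\rfloor}$.

*Proof.* See Appendix A.4. ∎

### 3.4 Proof of the Main Result and the Change of Regime

*Proof of Theorem 9.* 1) The upper bound is Proposition 14(1) with $M\to\infty$. Propositions 12 and 13 show that $\gamma_k(q)/\sqrt q$ is bounded below by a positive absolute constant for $q\ge3$. Since $L\ge1$, Propositions 10 and 12 also give
$$46\,\gamma_k(q)\ge\gamma_k(q)+1\ge \frac{q}{k+1}.$$

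2) We have $\mathbb EL=1+1/q$ for $k=1$, and $\mathbb EL=1+3/q-1/q^2$ for $k=2$. For $q=2$, some label is always viable, and both are viable exactly when $\sigma$ has $\lfloor k/2\rfloor$ labels equal to 1. So $P_k(q)$ takes the stated values. Proposition 10 gives the lower bounds, and Propositions 14 and 15 give the matching upper bounds.

3) For fixed $k$,
$$\mathbb EL\ge1+\mathbb P(L\ge2)=1+\binom{k+1}2\frac1q-O_k(q^{-2}).$$
Now apply Propositions 10 and 14(2). The last claim follows from Proposition 13 and part 1. ∎

**Remark 16.** For equally spaced change points, the *average $k$-conflict* is $\bar c_k=\frac1M\sum_mc_k(t_m)$. Its maximum is $\frac{\gamma_k(q)+o(1)}{k+1}q^k\binom Mk$. The upper bound follows by summing Proposition 8 over the prefixes of $\theta$. For the lower bound, take a code maximising $g_k$ and order its positions at random. By the proof of Lemma 7, each prefix of length at least $k+1$ has expected average splitting at least $\gamma_k(q)$. Now sum the left inequality in (2).

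**Corollary 17.** Fix $k$ and let $q\to\infty$. Then
$$\frac{c_k^*(q,M)}{q^{k+1}\binom{M-1}k}\longrightarrow\begin{cases}1&\text{if }M\le q,\\[2pt] \dfrac1{k+1}&\text{if }M/q\to\infty.\end{cases}$$

*Proof.* Suppose that $M\le q$. The ratio is at most 1 by (1). Let $h$ be the largest prime not exceeding $q$, so that $h/q\to1$, and put $M'=\min(M,h)$. An MDS code of dimension $k+1$ in $[h]^{M'}$ has $g_k=h-1$. By (2), it has at least $(h-1-k)h^k\binom{M'-1}k$ conflicts. Repeating a partition extends the sequence to length $M$.

If $M/q\to\infty$, use (2) with $m=\lceil\sqrt{qM}\rceil$, together with Propositions 10 and 14(1). ∎

## 4. Discussion

### 4.1 Comparison to the Distance from a Hierarchy

In their experiments, Schindler and Barahona (2023) find that conflicts correlate with the Hamming distance to a tree. The extremal sequences show the limits of this relationship.

Every word in Proposition 10 is constant outside at most $k$ positions. Changing at most a fraction $k/M$ of the labels thus gives a constant sequence, which is a hierarchy. Yet for $k\le2$ the original sequence has asymptotically as many $k$-conflicts as any sequence can have. A large count can therefore come from sparse misassignments alone.

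### 4.2 Comparison to Coding Theory and Secret Sharing

MDS codes are the extremal codes for the Singleton bound. They also maximise certain measures of multivariate information (Reing et al., 2018), and Corollary 5 is a topological counterpart of that result. The expected plurality $\mathbb EL$ is familiar from the Plotkin-type bound for list decoding (Blinovsky, 2005). Our two regimes thus parallel two classical bounds, although we impose no distance condition on the code.

The equality conditions in Theorem 4 say that any $k+1$ earlier labels determine the last label, while any $k$ earlier labels exclude none of its values. Such a code is a weakly-private threshold secret sharing scheme in the sense of Beimel and Franklin (2007), with the last partition as the secret.

## 5. Conclusion and Future Work

We have determined the scale on which the higher-dimensional conflicts of the MCF are measured. Short sequences are most conflicted when their labels form an MDS code. For long sequences, we found the growth rate up to an absolute constant for all $q$ and $k$, and exactly for $k\le2$ and for $q=2$.

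We have not determined the exact value of $\gamma_k(q)$ when both $k\ge3$ and $q\ge3$. In particular, we do not know whether it equals $P_k(q)$ once $q$ is large in terms of $k$. The ratio in Corollary 17 also remains open when $M/q$ tends to a constant greater than 1.

## Appendix A. Proofs of Theoretical Results

### A.1 Proofs for Section 2.2

*Proof of Theorem 4.* Write $\Sigma=\Sigma(W)$, and let $V_m$ be the set of all $q_m$ vertices at position $m$. Let $J$ be the $(k-1)$-skeleton of the join $V_1*\dots*V_{M-1}$, and put $Q=J*V_M$.

The join has no reduced homology below dimension $M-2\ge k-1$. So $J$ has reduced homology only in dimension $k-1$, and its Euler characteristic gives $\tilde\beta_{k-1}(J)=\sum_{j=0}^k(-1)^{k-j}e_j$. Since $\dim Q=k$, the cycle space
$$Z_k(Q)\cong\tilde H_{k-1}(J)\otimes\tilde H_0(V_M)$$
has dimension equal to the right side of (1).

For each $k$-simplex $\tau$ of $\Sigma$ that avoids position $M$, choose $v(\tau)\in V_M$ with $\tau\cup\{v(\tau)\}\in\Sigma$, and set
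$$R(\tau)=\tau-\partial[v(\tau),\tau].$$
For the other $k$-simplices set $R(\tau)=\tau$. The linear map $R$ sends each $k$-cycle of $\Sigma$ to a homologous cycle in $\Sigma\cap Q$. Hence $Z_k(\Sigma\cap Q)\to H_k(\Sigma)$ is surjective, which proves (1).

Equality holds if and only if $Z_k(\Sigma\cap Q)=Z_k(Q)$ and this surjection is injective. As all $q_m\ge2$, every $k$-simplex of $Q$ lies in an octahedral $k$-sphere in $Q$. So the first requirement is equivalent to condition 1.

If condition 2 fails, some $k$-simplex $\tau$ has two extensions $v\ne v'$ in $V_M$. Then $\partial([v,\tau]-[v',\tau])$ is a non-zero cycle of $\Sigma\cap Q$ that bounds in $\Sigma$, so injectivity fails.

Suppose that condition 2 holds. Let $\omega$ be a $(k+1)$-simplex of $\Sigma$, and let $v$ be the last vertex of a word containing it. Then $v(\tau)=v$ for each $k$-face $\tau$ of $\omega$ that avoids position $M$. So $R(\partial\omega)$ is a cycle all of whose simplices contain $v$, and such a cycle is zero. Thus $R$ kills boundaries and fixes $Z_k(\Sigma\cap Q)$, which gives injectivity. ∎

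### A.2 Proofs for Section 2.3

*Proof of (2).* **Lower bound.** Fix a position $i$. Take a face $\sigma$ of size $k$ avoiding $i$, order its vertices, and let $\Gamma$ be a component of its link. Define a $k$-cochain with value 1 on $[\sigma,v]$ for each vertex $v$ of $\Gamma$, and value 0 on all other $k$-simplices. It is a cocycle, because the two ends of an edge of the link lie in the same component.

Choose a vertex $v$ of $\Gamma$ at position $i$. The only subset of $\sigma\cup\{v\}$ of size $k$ that avoids $i$ is $\sigma$. So no other cocycle in this family is non-zero on $[\sigma,v]$, and the family is linearly independent.

The space of $k$-coboundaries has dimension at most the number of faces of size $k$. At most $q^k\binom{M-1}{k-1}$ of these use position $i$. Therefore
$$\beta_k(\Sigma(W))\ge\sum_{\sigma\text{ avoiding }i}(\kappa(\sigma)-1)_+-q^k\binom{M-1}{k-1}.$$
Averaging over $i$ gives the lower bound.

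**Upper bound.** Let $\Sigma'$ be obtained from $\Sigma=\Sigma(W)$ by deleting position $M$. The exact sequence of the pair $(\Sigma,\Sigma')$ gives
$$\beta_k(\Sigma)\le\beta_k(\Sigma')+\sum_v\tilde\beta_{k-1}(\operatorname{Lk}v),$$
where $v$ runs over the vertices of $\Sigma$ at position $M$. Both $\Sigma'$ and these links are complexes of shorter codes, and a code of length 1 has no homology in positive dimensions. By induction,
$$\beta_k(\Sigma)\le\sum_S\ \sum_{\sigma\text{ with positions }S}(\kappa_S(\sigma)-1)_+.$$
Here $S$ runs over the $k$-subsets of $\{2,\dots,M\}$. The number $\kappa_S$ is computed in the restriction of $W$ to $[\ell]\cup S$, where $\ell=\min S-1$.

Now permute the positions uniformly at random. Given the $\ell+k$ original positions that are sent to $[\ell]\cup S$, those sent to $S$ form a uniform $k$-subset. So the expected inner sum is at most $q^kg_k(q,\ell+k)$, and
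$$\beta_k(\Sigma)\le q^k\sum_{\ell=1}^{M-k}\binom{M-\ell-1}{k-1}g_k(q,\ell+k).$$
The binomial coefficients sum to $\binom{M-1}k$, and each is at most $\frac k{M-1}\binom{M-1}k$. To finish, bound $g_k(q,\ell+k)$ by $q$ for $\ell<m$, and by $g_k(q,m+k)$ for $\ell\ge m$. ∎

### A.3 Proofs for Section 3.2

*Proof of Proposition 13.* Let $h$ be the largest prime with $h\le\sqrt q$, and put
$$s=\lfloor\sqrt h\rfloor,\qquad\delta=h^{-1/8},\qquad p=\lfloor(1-\delta)h\rfloor.$$
Identify $ph$ of the labels with the pairs $(j,y)\in[p]\times\mathbb F_h$, and call $j$ the *type* of such a label. The remaining labels have no type.

Fix vectors $z_1,\dots,z_M\in\mathbb F_h^{k+1}$. We read a vertex $(m,(j,y))$ as the equation $\langle b,z_m\rangle=y$ in an unknown $b\in\mathbb F_h^{k+1}$. Let $U_a$ be the subspace supported on the first $a$ coordinates. For $a\ge1$, let
$$U_a^*=\{b\in U_a:b_a\in\{0,\dots,s-1\}\}.$$
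Note that $U_{a-1}\subseteq U_a^*\subseteq U_a$ and $|U_a^*|=sh^{a-1}$.

Consider a partial word of size at most $k+1$ that has $a$ vertices of type $j$. We call $j$ *ambiguous* if these $a$ equations have more than one solution in $U_a$. We call $j$ *active* if $a\ge1$ and they have a solution in $U_a^*$. If $j$ is active and not ambiguous, its *colour* is the coordinate $b_a$ of the solution. These notions depend only on the vertices of type $j$.

**The code.** Let $A$ be a partial word of size at most $k$ with no vertex of type $j$. Let $r$ be the number of types $i<j$ that are active in $A$. Suppose that $r<s$ and that no type is ambiguous in $A$. Define $\chi_j(A)\in\{0,\dots,s-1\}$ by
$$\chi_j(A)+(\text{sum of the colours of the active types in }A)\equiv r\pmod s.\tag{3}$$
Put $a=k+1-|A|$. For each $b\in U_a$ with $b_a=\chi_j(A)$, let $x(j,A,b)$ be the word that extends $A$ by the label $(j,\langle b,z_m\rangle)$ at each other position $m$. Let $W$ consist of all these words.

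**Components of a link.** Let $\sigma$ have size $k$, with $a_i\ge2$ vertices of each type $i$. Call $j$ *good* if:

- (G1) the equations of type $j$ have an invertible matrix on $U_{a_j}$, and $j$ is not active;
- (G2) no type $i$ is ambiguous or has a solution in $U^*_{a_i-1}$;
- (G3) fewer than $s$ types are active.

Let $j$ be good, and let $A$ be $\sigma$ without its vertices of type $j$. Then $\chi_j(A)$ is defined. By (G1), exactly one $b\in U_{a_j+1}$ with $b_{a_j+1}=\chi_j(A)$ solves the equations of type $j$. So $x=x(j,A,b)$ contains $\sigma$.

We claim that $x\setminus\sigma$ spans a whole component of the link of $\sigma$. Let $u\in x\setminus\sigma$ and $\tau=\sigma\cup\{u\}$, and suppose that $x'=x(i,A',b')$ contains $\tau$. We must show that $x'=x$.

The set $A'$ contains every vertex of $\tau$ not of type $i$, and $b'$ solves the equations of type $i$ in $\tau$. Suppose that $A'$ contains a further vertex. If $i=j$, then $b'\in U^*_{a_j}$, contrary to (G1). If $i\ne j$, then $b'\in U^*_{a_i-1}$, contrary to (G2). So $A'$ is exactly $\tau$ without its vertices of type $i$.

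If $i=j$, it follows that $A'=A$ and $b'=b$, as required. Suppose that $i\ne j$. No type is ambiguous in $\tau$, because both $\chi_j(A)$ and $\chi_i(A')$ are defined. The types $j$ and $i$ are active in $\tau$, with these two values as their colours.

By (3), the sum of all colours in $\tau$ is then congruent modulo $s$ both to the number of active types below $j$ and to the number below $i$. These two numbers lie in $\{0,\dots,s-1\}$. They differ, since the smaller of $i$ and $j$ is active. This contradiction proves the claim.

The component has only vertices of type $j$. Hence $\kappa(\sigma)$ is at least the number of good types.

**Most types are good.** Choose the vectors $z_m$ and the partial word $\sigma$ independently and uniformly. Condition on the positions and types in $\sigma$, with all $a_i\ge2$. The $p$ linear systems are then independent and uniformly random. For each type:

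- the square matrix is singular with probability at most $1/(h-1)$;
- the type is ambiguous with probability at most $1/(h(h-1))$, since the system must be singular and solvable;
- the type is active with probability at most $s/h$;
- there is a solution in $U^*_{a_i-1}$ with probability at most $s/h^2$.

The last two bounds hold because a fixed vector is a solution with probability $h^{-a_i}$. The number of active types has mean at most $(1-\delta)s$ and variance at most $s$. Using Chebyshev's inequality for (G3), a given type fails to be good with probability at most
$$\frac1{h-1}+\frac sh+p\left(\frac1{h(h-1)}+\frac s{h^2}\right)+\frac1{\delta^2s}=O(h^{-1/4}).$$

The probability that all $a_i\ge2$ does not depend on $M$, and it tends to 1 as $k\to\infty$ with $q$ fixed. For each $M$, some choice of the vectors does at least as well as the average. By Lemma 7,
$$\inf_k\gamma_k(q)=\lim_{k\to\infty}\gamma_k(q)\ge(1-O(h^{-1/4}))\,p-1=(1-o(1))\sqrt q.\qquad∎$$

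### A.4 Proofs for Section 3.3

*Proof of Proposition 14.* Fix $W$. For a sequence of distinct words of $W$, let $\nu_i$ be the number of *new* vertices of the $i$-th word, meaning those in no earlier word of the sequence. Let $\Lambda$ be the maximum of $\sum_i\nu_i^2$ over all such sequences. Since $\nu_i\le M$ and $\sum_i\nu_i\le qM$, we can write $\Lambda=\lambda qM^2$ with $\lambda\le1$. Order $W$ linearly, starting with a sequence that attains $\Lambda$.

**Leaders.** Let $\sigma$ be a face of size $k$. For each component of its link, take the first word $x\supset\sigma$ for which $x\setminus\sigma$ lies in that component. We say that $x$ *leads* $\sigma$. Thus $\sigma$ has $\kappa(\sigma)$ leaders, and
$$x\text{ leads }\sigma\ \text{ and }\ \sigma\subsetneq\tau\subseteq x\quad\Longrightarrow\quad x\text{ is the first word containing }\tau.\tag{4}$$

For a partial word $\tau$ of size $k+1$, let $Y(\tau)$ count its $k$-subsets that are led by a word containing $\tau$. By (4), this word is the same for all of them. Each pair consisting of a face and one of its leaders contributes to $M-k$ partial words $\tau$. So, for uniformly random $\tau$ and $\sigma$,
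$$\mathbb E\,\kappa(\sigma)=\frac q{k+1}\,\mathbb EY.\tag{5}$$

**The second moment.** Fix a partial word $\rho$ of size $k-1$. For each word $x\supset\rho$ of $W$, let $D_x$ be the set of $v\in x\setminus\rho$ such that $x$ leads $\rho\cup\{v\}$. Then
$$\sum_x|D_x|=\sum_v\kappa(\rho\cup\{v\})\le q^2M.$$
By (4), any earlier word containing $\rho$ meets $D_x$ in at most one vertex.

Put $n=qM$, and call $x$ *large* if $|D_x|\ge2\sqrt n$. There are fewer than $\sqrt n$ large words. Otherwise, $t=\lceil\sqrt n\rceil$ of the sets $D_x$ would cover at least $2t\sqrt n-\binom t2>n$ vertices.

In the sequence of large words, $x$ therefore has $\nu_x\ge|D_x|-\sqrt n$ new vertices. This gives $|D_x|^2\le\nu_x^2+2\sqrt n\,|D_x|$. All other words satisfy $|D_x|^2\le2\sqrt n\,|D_x|$. Hence
$$\sum_x|D_x|^2\le\Lambda+2q^{5/2}M^{3/2}.$$

Counting ordered pairs of $k$-subsets by their intersection gives
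$$\sum_\tau Y(\tau)(Y(\tau)-1)=\sum_\rho\sum_x|D_x|(|D_x|-1).$$
There are $q^{k-1}\binom M{k-1}$ choices of $\rho$ and $q^{k+1}\binom M{k+1}$ choices of $\tau$. Therefore
$$\mathbb E[Y(Y-1)]\le\frac{k(k+1)M^2}{(M-k)^2}\left(\frac\lambda q+2\sqrt{\frac qM}\right)\le k(k+1)\varepsilon.\tag{6}$$

**Part 1.** By Jensen's inequality and (6), we have $\mathbb EY(\mathbb EY-1)\le k(k+1)\varepsilon$. So $\mathbb EY\le1+(k+1)\sqrt\varepsilon$. Now use (5) and $g_k(W)\le\mathbb E\,\kappa(\sigma)$.

**Part 2.** Let $f$ be the probability that $\sigma$ is a face. Then $g_k(W)=\mathbb E\,\kappa(\sigma)-f$, and $\mathbb P(Y\ge1)\le\mathbb P(\tau\text{ is a face})\le f$. For $q\ge k+1$, (5) gives
$$g_k(W)\le\left(\frac q{k+1}-1\right)f+\frac q{k+1}\mathbb E(Y-1)_+\le\frac q{k+1}-1+\frac q{k+1}\mathbb E(Y-1)_+.\tag{7}$$
Apply $(Y-1)_+\le\binom Y2$ and (6), and let $M\to\infty$.

**Part 3.** For $k=2$ we have $(Y-1)_+=\binom Y2-\mathbf 1_{Y=3}$. The $i$-th word of our initial sequence leads each of its pairs that contains a new vertex. So $Y=3$ on each of its triples with at least two new vertices.

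There are at least $\binom{\nu_i}2\frac{M-2}3$ such triples, and they are distinct for different $i$. In total there are at least $(M-2)(\Lambda-qM)/6$ of them, so $\mathbb P(Y=3)\ge\lambda/q^2-o(1)$ as $M\to\infty$. By (6) and (7), uniformly in $W$,
$$g_2(W)\le\frac q3-1+\frac q3\left(\frac{3\lambda}q-\frac\lambda{q^2}\right)+o(1)\le\frac{q^2-1}{3q}+o(1).\qquad∎$$

*Proof of Proposition 15.* Let $W\subseteq[2]^M$ with $M\ge k+3$. If $\kappa(\sigma)=2$, then words in different components differ at every position outside $\sigma$. So exactly two words contain $\sigma$, and they are complementary outside it. We call them *partners* on the positions of $\sigma$.

For $x\in W$, let $G_x$ be the family of $k$-sets $S\subseteq[M]$ on which $x$ has a partner. Then
$$\sum_x|G_x|=2^{k+1}\binom Mk\,g_k(W)\le2^{k+1}\binom Mk.\tag{8}$$
For $S\in G_x$, call $i\in S$ *rigid* if $S\setminus\{i\}$ lies in at most two members of $G_x$. Let $r(x,S)$ be the number of rigid elements.

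**Step 1.** We show that partners $x,y$ on $S$ satisfy
$$r(x,S)+r(y,S)\ge k.\tag{9}$$
Suppose that some $i\in S$ is rigid for neither word, and write $S_0=S\setminus\{i\}$. Then we can choose distinct $j,l\notin S$ with $S_0\cup\{j\}\in G_x$ and $S_0\cup\{l\}\in G_y$.

The partner of $y$ on $S_0\cup\{l\}$ differs from $x$ exactly at $i$ and $l$. It agrees with $x$ on $S_0\cup\{j\}$, so it must be the partner of $x$ on that set. But partners differ at $M-k>2$ positions, which is a contradiction.

**Step 2.** Fix $t>k$, and let $G_x^t$ be the family of $t$-sets that contain a member of $G_x$. Consider pairs $(S,I)$ with $S\in G_x$, $S\subset I$ and $|I|=t$. Call such a pair *bad* if some $S'\in G_x$ with $S'\subset I$ omits a rigid element $i$ of $S$.

A bad pair is specified by choosing in turn $S'$, then $I\setminus\{i\}$, then $S\setminus\{i\}$, and finally $S$. The last choice has at most two options. So there are at most $2^{t+1}|G_x|M^{t-k-1}$ bad pairs.

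If $(S,I)$ is not bad and $r=r(x,S)$, then $I$ contains at most $\binom{t-r}{k-r}$ members of $G_x$. Share a unit weight for each $I\in G_x^t$ equally among the members that it contains. This gives
$$|G_x^t|\ge\sum_{S\in G_x}\frac{\binom{M-k}{t-k}}{\binom{t-r(x,S)}{k-r(x,S)}}-2^{t+1}|G_x|M^{t-k-1}.$$
Dividing by $\binom Mt$, we obtain
$$\frac{|G_x^t|}{\binom Mt}\ge\frac1{\binom Mk}\sum_{S\in G_x}\left(\frac{\binom t{r(x,S)}}{\binom k{r(x,S)}}-O_t(1/M)\right).\tag{10}$$

**Step 3.** Choose a uniform word $u\in[2]^M$ and an independent uniform ordering of the positions. Let $I_x$ be the longest initial segment on which $x$ agrees with $u$. For $t<M$, we have $|I_x|=t$ with probability $2^{-t-1}$, and $I_x$ is then a uniform $t$-set.

If $I_x$ properly contains a member of $G_x$, then no other word of $W$ agrees with $x$ on $I_x$. So $x$ is the unique word with the longest such segment. These events are therefore disjoint for different $x$. For fixed $T$ with $k<T<M$, it follows that
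$$\sum_x\sum_{t=k+1}^T2^{-t-1}\frac{|G_x^t|}{\binom Mt}\le1.$$

Put $\psi_T(r)=\sum_{t=k+1}^T2^{-t-1}\binom tr/\binom kr$, which is non-decreasing for $0\le r\le k$. Insert (10), group the terms into partners, and use (8) and (9). We obtain
$$2^kg_k(W)\min_{0\le r\le k}\bigl(\psi_T(r)+\psi_T(k-r)\bigr)\le1+O_T(1/M).$$

Finally, $2^{-t-1}\binom tr$ is the probability that the $(r+1)$-th head of a fair coin occurs at toss $t+1$. So $\binom kr\psi_\infty(r)$ is the probability of at most $r$ heads in $k+1$ tosses. By the symmetry between heads and tails,
$$\psi_\infty(r)+\psi_\infty(k-r)=\binom kr^{-1}\ge\binom k{\lfloor k/2\rfloor}^{-1}.$$
Letting $M\to\infty$ and then $T\to\infty$ completes the proof. ∎
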